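# The Nyström extension of indefinite kernels and error bounds without positivity

Claude

*Autonomous unpublished manuscript*

The Nyström extension rebuilds a symmetric matrix from a few of its columns. Belabbas and Wolfe proved that for a positive-semidefinite matrix, $k$ well-chosen columns leave a Frobenius error of at most $k+1$ times the sum of the eigenvalues beyond the $k$th. Guruswami and Sinop lowered the factor to $(r+1)/(r+1-k)$ when $r\ge k$ columns are allowed. Many similarity matrices are indefinite, however, and for these the same formula can have arbitrarily large error. We show that positivity is not needed. For every real symmetric matrix, some set of at most $r$ columns satisfies these bounds up to an absolute constant, with the eigenvalues replaced by their absolute values. No spectral gap is assumed, the formula is neither shifted nor truncated, and the columns are selected deterministically in polynomially many operations. The order $k+1$ is optimal for $r=k$. We also identify two unavoidable costs of indefiniteness: the factor $k+1$ must grow to at least $2k+1$, and the trace-norm form of the bound acquires a logarithm.

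indefinite kernels | landmark selection | Schur complements

The Nyström extension is a standard way to compress a kernel matrix (1). One chooses a set of landmark points, evaluates the kernel between the landmarks and the data, and fills in the remaining entries by inverting the block indexed by the landmarks. The theorem of Belabbas and Wolfe (2), a kernel form of the volume sampling theorem (3), shows that good landmarks always exist, with an approximation factor that depends only on their number. Together with its oversampled version (4), it is the basic guarantee for the method; see ref. 5 for a recent survey.

These results assume a positive-semidefinite kernel. This article removes that assumption while keeping the approximation formula, the number of landmarks, and the order of the bound. The proof combines two selection rules. One compares the signed minors of the kernel with the minors of its absolute value, and succeeds when many of the leading eigenvalues are small. The other eliminates one index at a time, and loses little when few of them are small.

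## Indefinite Kernels in Data Analysis

Indefinite matrices arise when dissimilarities are not Euclidean. Examples include the geodesic distances of isomap (6), alignment scores and other proximity data (7, 8), and learned text similarities (9). The Nyström formula makes sense for all of these, but its analysis meets two obstacles.

*Cancellation.* The principal minors have both signs, so they no longer define a probability distribution on landmark sets. Their sum is still determined by the eigenvalues, but it may vanish.

*Loss of monotonicity.* An additional landmark can make the approximation much worse (10). For the matrix $\begin{bmatrix}\varepsilon&1\\1&\varepsilon\end{bmatrix}$ with $\varepsilon>0$ small, the zero approximation has Frobenius error near $\sqrt2$, whereas either single landmark gives error near $1/\varepsilon$. A general theorem must therefore allow *at most* $r$ landmarks, rather than require exactly $r$.

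## Low-Rank Approximation from a Principal Submatrix

Let $G$ be a real symmetric $n\times n$ matrix. Order its eigenvalues $\lambda_l$ so that the singular values $\sigma_l=\sigma_l(G)=|\lambda_l|$ are nonincreasing, and put

$$\tau_k=\tau_k(G):=\sum_{l>k}\sigma_l .$$

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the trace norm, and $|G|=(G^2)^{1/2}$. By the Eckart–Young–Mirsky theorem, $\tau_k$ is the trace-norm distance from $G$ to the matrices of rank at most $k$.

For multi-indices $I,J\subset\{1,\dots,n\}$, let $G_{I\times J}$ be the corresponding submatrix, $G_I=G_{I\times I}$, and $\bar I$ the complement of $I$. If $G_I$ is nonsingular, the Nyström approximation corresponding to $I$ is, after reordering,

$$\widetilde G:=\begin{bmatrix}G_I&G_{I\times\bar I}\\ G_{\bar I\times I}&G_{\bar I\times I}G_I^{-1}G_{I\times\bar I}\end{bmatrix}.\qquad\textbf{[1]}$$

For $I=\emptyset$ we set $\det G_I=1$ and $\widetilde G=0$. The error $G-\widetilde G$ is the Schur complement $S_I:=G_{\bar I}-G_{\bar I\times I}G_I^{-1}G_{I\times\bar I}$, padded with zeros. For $T\subset\bar I$,

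$$\det (S_I)_T=\frac{\det G_{I\cup T}}{\det G_I},\qquad\textbf{[2]}$$

and when this is nonzero, the Schur complement of $(S_I)_T$ in $S_I$ is $S_{I\cup T}$ (11). We call $G$ *regular* if none of its principal minors vanishes. By Eq. **2**, Schur complements of regular matrices are regular.

If $G$ is positive definite and $I$ is drawn from the sets of size $r$ with probability proportional to $\det G_I$, then for $k\le r$,

$$\mathbb E\|G-\widetilde G\|_F\le\mathbb E\|G-\widetilde G\|_*\le\frac{r+1}{r+1-k}\,\tau_k .\qquad\textbf{[3]}$$

This is the theorem of ref. 2 when $r=k$, and that of ref. 4 in general.

## Main Results

The proof of **3** measures the error by its trace, which says little about an indefinite matrix. We use the whole characteristic polynomial instead. For symmetric $X$, let $c_j(X)$ be the sum of its principal $j\times j$ minors, or equivalently the $j$th elementary symmetric function of its eigenvalues, with $c_0=1$. Define

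$$\kappa(X):=\max_{j\ge1}\big(j!\,|c_j(X)|\big)^{1/j}.$$

If $X$ is positive semidefinite, then $j!\,c_j\le c_1^j$ and so $\kappa(X)=\operatorname{tr}X$. In general, $\kappa$ controls all the singular values.

**Lemma 1.** *If $X$ is symmetric, then $\|X\|_F\le\sqrt2\,\kappa(X)$, and $\sigma_j(X)\le \mathrm e\,\kappa(X)/j$ for every $j$.*

*Proof:* The first claim follows from $\|X\|_F^2=c_1^2-2c_2$. For the second we may thus assume $\kappa(X)>0$. For $z>0$,

$$(z\sigma_j(X))^j\le\prod_l\big(1+z^2\sigma_l(X)^2\big)^{1/2}=|\det(\mathrm{Id}+\mathrm izX)|\le\sum_l z^l|c_l(X)|\le \mathrm e^{z\kappa(X)}.$$

Take $z=j/\kappa(X)$. ∎

Our main result is the following.

**Theorem 1.** *Let $G$ be any real symmetric $n\times n$ matrix, let $0\le k\le r<n$, and put $M=(r+1)/(r+1-k)$. There is a multi-index $I$, with $|I|\le r$ and $G_I$ nonsingular, whose Nyström approximation satisfies*

$$\kappa(G-\widetilde G)\le 66\,M\tau_k .\qquad\textbf{[4]}$$

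*Consequently,*

$$\|G-\widetilde G\|_F\le 100\,\frac{r+1}{r+1-k}\sum_{l=k+1}^n|\lambda_l| ,\qquad\textbf{[5]}$$

$$\sigma_j(G-\widetilde G)\le \frac{200\,M\tau_k}{j}\quad\text{for every }j,\qquad\textbf{[6]}$$

$$\|G-\widetilde G\|_*\le\big(1+200\,M\log(4r+1)\big)\,\tau_k .\qquad\textbf{[7]}$$

Thus at most $k$ landmarks give Frobenius error at most $100(k+1)\tau_k$, and at most $2k$ landmarks give at most $200\,\tau_k$. We describe the two selection rules for regular matrices, combine them, and then remove regularity by a limiting argument.

**Multi-index Selection by Signed Minors.** Let $H=|G|$, and let $U$ be the orthogonal matrix of eigenvectors of $G$. The Cauchy–Binet formula gives

$$\det G_J=\sum_{|T|=|J|}\det(U_{J\times T})^2\prod_{l\in T}\lambda_l ,$$

and hence $|\det G_J|\le\det H_J$. The minors of $H$ therefore bound from above the weight of the multi-indices that are too large, while signed sums of minors of $G$ bound from below the weight of the others. The next lemma turns such a comparison into a choice of $I$.

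**Lemma 2.** *Let $G$ be regular, $r<n$, and $\Delta>0$. If*

$$\sum_{j>r}\frac{j!\,c_j(H)}{\Delta^j}<\max_{j\ge0}\frac{j!\,|c_j(G)|}{\Delta^j},\qquad\textbf{[8]}$$

*then some $I$ with $|I|\le r$ has $\kappa(S_I)\le\Delta$.*

*Proof:* For any multi-index $I$, define

$$w(I):=\sum_{J\supset I,\ |J|>r}\frac{|J\setminus I|!}{\Delta^{|J\setminus I|}}\det H_J,\qquad q(I):=\frac{w(I)}{|\det G_I|}.$$

Then $q(\emptyset)$ is the left side of **8**. If $|I|>r$, the term $J=I$ shows that $q(I)\ge1$.

Let $T$ range over the subsets of $\bar I$ of size $j$. A set $J\supset I$ with $|J\setminus I|=d\ge j$ contains $\binom dj$ of them, and $\binom dj(d-j)!=d!/j!$. Together with Eq. **2**, this gives

$$\sum_T w(I\cup T)\le\frac{\Delta^j}{j!}\,w(I),\qquad \sum_T\det G_{I\cup T}=c_j(S_I)\det G_I .\qquad\textbf{[9]}$$

The smallest value of $q(I\cup T)$ is at most $\sum_Tw(I\cup T)/\sum_T|\det G_{I\cup T}|$. So if $c_j(S_I)\neq0$, some $T$ of size $j$ satisfies

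$$q(I\cup T)\le\frac{\Delta^j}{j!\,|c_j(S_I)|}\,q(I).\qquad\textbf{[10]}$$

Apply **10** first with $I=\emptyset$ and a value of $j$ attaining the maximum in **8**. This yields a multi-index $I$ with $q(I)<1$. As long as some $j\ge1$ has $j!\,|c_j(S_I)|>\Delta^j$, apply **10** again to enlarge $I$. The value of $q$ stays below 1, so $|I|$ never exceeds $r$. The process therefore stops, and it stops with $\kappa(S_I)\le\Delta$. ∎

To say when **8** holds, we attach to a triple $(G,k,r)$, with $G$ regular and $0\le k\le r<n$, the quantities

$$N=r+1,\quad s=N-k,\quad \gamma=\frac{\tau_k}{s},\quad v=\max\Big\{1,\Big(\frac{N}{256\,s}\Big)^{1/6}\Big\},\quad p=k+1-\lceil 8sv^4\rceil .\qquad\textbf{[11]}$$

Note that $\gamma>0$ and $N\gamma=M\tau_k$. The index $p$ is used only when $v>1$. In that case $N=256\,sv^6$, and

$$k\ge p\ge N-9sv^4\ge N\Big(1-\frac{9}{256\,v}\Big)>0.\qquad\textbf{[12]}$$

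We call the triple *terminal* if $v=1$, or if $v>1$ and $\sigma_p\le16v\gamma$.

**Lemma 3.** *For a terminal triple, condition* **8** *holds with $\Delta=24N\gamma$.*

*Proof:* Rescale $G$ so that $\gamma=1$, and hence $\tau_k=s$ and $\Delta=24N$. Put

$$a:=|\det(\mathrm{Id}+\mathrm iG/16)|,\qquad b:=\sum_{j\ge N}16^{-j}c_j(H).$$

We show that the failure of **8** would imply $a<3.1\,b$, and then that $a>3.5\,b$.

Every set of $j+1$ eigenvalue indices has at least $j+1-k$ members larger than $k$. As in ref. 4, it follows that $(j+1-k)\,c_{j+1}(H)\le\tau_k\,c_j(H)$. For $j\ge N$ we have $(j+1)/(j+1-k)\le N/s$, and so $(j+1)\,c_{j+1}(H)\le N c_j(H)$. Successive terms on the left of **8** thus have ratio at most $1/24$, and their sum is at most $\frac{24}{23}N!\,c_N(H)/\Delta^N$. If **8** fails, then for $j<N$,

$$16^{-j}|c_j(G)|\le\frac{24}{23}\,\frac{N!}{j!}\Big(\frac{16}{\Delta}\Big)^{N-j}16^{-N}c_N(H)\le\frac{24}{23}\Big(\frac23\Big)^{N-j}b .$$

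For $j\ge N$ we use $|c_j(G)|\le c_j(H)$. Summing over $j$,

$$a\le\sum_j16^{-j}|c_j(G)|\le\Big(\frac{48}{23}+1\Big)b<3.1\,b .$$

For the opposite estimate, let $u=v^{-2}\le1$. Then

$$b\le\Big(\frac u{16}\Big)^N\prod_{l=1}^n\Big(1+\frac{\sigma_l}u\Big)\le\Big(\frac u{16}\Big)^s\mathrm e^{s/u}\prod_{l\le k}\frac{u+\sigma_l}{16},\qquad a\ge\prod_{l\le k}\frac{\sqrt{256+\sigma_l^2}}{16}.$$

Therefore

$$\log\frac ab\ge s\log16-sv^2+\sum_{l\le k}h(\sigma_l),\qquad h(\sigma):=\frac12\log\frac{256+\sigma^2}{(u+\sigma)^2}.\qquad\textbf{[13]}$$

By the Cauchy–Schwarz inequality, $(u+\sigma)^2\le(1+u^2/256)(256+\sigma^2)$, and so $h\ge-u^2/512$. Since $k\le256\,sv^6$, the negative terms of the sum in **13** total at least $-sv^2/2$. If $v=1$, we obtain $\log(a/b)\ge s(\log16-3/2)$.

If $v>1$, then the values $\sigma_p,\dots,\sigma_k$ number at least $8sv^4$, and each is at most $16v$. For $\sigma\le16v$, the inequality $\log x\ge1-1/x$ gives

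$$h(\sigma)\ge\frac{256-2u\sigma-u^2}{2(256+\sigma^2)}\ge\frac{223}{1024\,v^2}\ge\frac1{5v^2}.$$

These terms contribute at least $\frac85sv^2$ to **13**, so that $\log(a/b)\ge s\log16$. In both cases $a/b\ge16\,\mathrm e^{-3/2}>3.5$. ∎

**Multi-index Selection by Single Pivots.** If the triple is not terminal, nearly all of the $k$ leading eigenvalues are large compared with $\gamma$. We then spend one landmark to lower $k$ by one. The pivot $G_{xx}$ may be tiny, in which case the Schur complement is huge. The following lemma shows that this growth is confined to the $k-1$ leading eigenvalues, which do not enter the bound we seek.

**Lemma 4.** *Let $G$ be regular, let $1\le p\le k<n$, and suppose that $\rho:=\tau_k/p<\sigma_p$. Then some index $x$ satisfies*

$$\tau_{k-1}(S_{\{x\}})\le\tau_k+\rho\,\frac{\sigma_p+\sigma_{k+1}}{\sigma_p-\rho}.\qquad\textbf{[14]}$$

*Proof:* Let $P$ be the orthogonal projection onto the $p$ leading eigenvectors of $G$. Let $E$ be the part of the spectral decomposition of $G$ belonging to $\lambda_{k+1},\dots,\lambda_n$, and let $F=|E|$. Since $\operatorname{tr}P=p$ and $\operatorname{tr}F=\tau_k$, some $x$ has $P_{xx}>0$ and $F_{xx}\le\rho P_{xx}$. With $e_x$ the $x$th coordinate vector, set

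$$\ell=\frac{Pe_x}{P_{xx}},\qquad \Pi=\mathrm{Id}-\ell e_x^T,\qquad y=\ell^TG^{-1}\ell .$$

Then $\ell_x=1$, $\|\ell\|^2=1/P_{xx}$, and $|y|\le1/(\sigma_pP_{xx})$. Both $\ell$ and $G^{-1}\ell$ lie in the range of $P$, so $E$ and $F$ annihilate them. Since $|E_{xx}|\le F_{xx}$, we have $|yE_{xx}|\le\rho/\sigma_p<1$, and we may define

$$E':=\Pi E\Pi^T-\frac{y}{1+yE_{xx}}(\Pi Ee_x)(\Pi Ee_x)^T .$$

Let $S=G-Ge_xe_x^TG/G_{xx}$, which is $S_{\{x\}}$ padded with zeros. We claim that $S-E'$ has rank at most $k-1$.

For $z$ in the span of the $n-k$ trailing eigenvectors, put $\alpha=e_x^TEz$ and $z'=z-\alpha G^{-1}\ell$. Then $Gz'=Ez-\alpha\ell=\Pi Ez$. The $x$th entry of this vector is zero, so $Sz'=\Pi Ez$. On the other hand, $\ell^Tz'=-\alpha y$, which gives

$$E\Pi^Tz'=Ez+\alpha y\,Ee_x,\qquad e_x^TE\Pi^Tz'=\alpha(1+yE_{xx}).$$

Substituting into the definition of $E'$ yields $E'z'=\Pi Ez=Sz'$. The map $z\mapsto z'$ is injective because $z$ is orthogonal to $G^{-1}\ell$, so the vectors $z'$ form a space of dimension $n-k$. This space does not contain $e_x$, since $e_x^TGz'=0$ while $G_{xx}\ne0$. As $Se_x=0$ and $\Pi^Te_x=0$, the kernel of $S-E'$ has dimension at least $n-k+1$. This proves the claim, and hence $\tau_{k-1}(S)\le\|E'\|_*$.

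It remains to estimate the two terms of $E'$. Splitting $E$ into its positive and negative parts,

$$\|\Pi E\Pi^T\|_*\le\operatorname{tr}(\Pi F\Pi^T)=\tau_k+F_{xx}/P_{xx}\le\tau_k+\rho .$$

Since $E^2\preceq\sigma_{k+1}F$, we also have

$$\|\Pi Ee_x\|^2=(E^2)_{xx}+\frac{E_{xx}^2}{P_{xx}}\le\rho P_{xx}(\sigma_{k+1}+\rho),\qquad \Big|\frac y{1+yE_{xx}}\Big|\le\frac1{P_{xx}(\sigma_p-\rho)} .$$

Thus $\|E'\|_*\le\tau_k+\rho+\rho(\sigma_{k+1}+\rho)/(\sigma_p-\rho)$, which is the right side of **14**. ∎

The parameters in **11** are chosen so that the losses from repeated use of *Lemma 4* are summable.

*Proof of Theorem 1:* Suppose first that $G$ is regular. We transform the triple $(G,k,r)$ until it is terminal, without increasing

$$\Psi:=N\gamma\,\mathrm e^{-1/v}.$$

Consider a nonterminal triple, so that $v>1$ and $\sigma_p>16v\gamma$. Primes denote the quantities in **11** after one step.

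*Case 1: $\sigma_{k+1}>2\gamma$.* Since $\sigma_{k+1}\le\tau_k=s\gamma$, we have $s\ge3$. Pass to $(G,k+1,r)$. Then $N'=N$, $s'=s-1$, and $\gamma'\le\gamma(s-2)/(s-1)$. Moreover $v'/v=(s/(s-1))^{1/6}$ and $1/v-1/v'\le\log(v'/v)$. Hence

$$\frac{\Psi'}{\Psi}\le\frac{s-2}{s-1}\cdot\frac{s}{s-1}\le1 .$$

*Case 2: $\sigma_{k+1}\le2\gamma$.* By **12**, $N/p\le1+9/(247v)$ and $\rho=s\gamma/p\le\gamma/247$. So *Lemma 4* applies. Select its index $x$ as a landmark and pass to $(S_{\{x\}},k-1,r-1)$, for which $N'=N-1$ and $s'=s$. With $\delta:=1/(6v)$, we have

$$\frac Np\cdot\frac{\sigma_p+\sigma_{k+1}}{\sigma_p-\rho}\le\Big(1+\frac{0.0365}{v}\Big)\Big(1+\frac{0.1253}{v}\Big)\le1+\delta .$$

By **14**, $\gamma'\le\gamma\,(1+(1+\delta)/N)$, and therefore

$$N'\gamma'\le(N+\delta)\gamma\le N\gamma\,\mathrm e^{\delta/N}.$$

Because $N>256s$ and both sides are integers, $N-1\ge256s$. Thus $v'=v(1-1/N)^{1/6}$, which implies $1/v'\ge1/v+\delta/N$. Again $\Psi'\le\Psi$.

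Each step lowers $N+s$ by one, so we reach a terminal triple. Initially $\Psi\le M\tau_k$, and $v\ge1$ throughout. The terminal value of $N\gamma$ is therefore at most $\mathrm eM\tau_k$, where $M$ and $\tau_k$ refer to the original triple. Apply *Lemmas 2* and *3* to the terminal triple, and let $I$ consist of the resulting indices together with those selected in Case 2. Then $|I|\le r$, and because Schur complements compose,

$$\kappa(S_I)\le24\,\mathrm e\,M\tau_k\le66\,M\tau_k .$$

Now let $G$ be arbitrary. The matrix $G+\eta\,\mathrm{Id}$ is regular for all sufficiently small $\eta>0$. There are finitely many multi-indices, so one of them, say $I$, satisfies **4** for $G+\eta\,\mathrm{Id}$ along a sequence $\eta\to0$. Write $A=G_I$, $B=G_{\bar I\times I}$, and $C=G_{\bar I}$. By *Lemma 1*, the matrices

$$C+\eta\,\mathrm{Id}-B(A+\eta\,\mathrm{Id})^{-1}B^T$$

are bounded along this sequence. Let $P_0$ be the orthogonal projection onto $\ker A$, and $A^+$ the pseudoinverse. Since $(A+\eta\,\mathrm{Id})^{-1}=\eta^{-1}P_0+A^++O(\eta)$, boundedness forces $BP_0=0$, and the matrices converge to $C-BA^+B^T$. By continuity of $\kappa$ and $\tau_k$, the matrix $\widetilde G$ defined by Eq. **1** with $A^+$ in place of $A^{-1}$ satisfies **4**.

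Because $BP_0=0$, this $\widetilde G$ has the same rank as $A$. Since $A$ is symmetric, there is $I'\subset I$ with $|I'|=\operatorname{rank}A$ and $G_{I'}$ nonsingular. The Schur complement of $G_{I'}$ in $\widetilde G$ then vanishes, and $\widetilde G$ agrees with $G$ in the columns indexed by $I'$. So $\widetilde G$ is the Nyström approximation of $G$ corresponding to $I'$, and **4** is proved.

Bounds **5** and **6** follow from *Lemma 1*. Finally, $\widetilde G$ has rank at most $r$, so $\tau_{k+r}(G-\widetilde G)\le\tau_k(G)$. Adding **6** over $j\le k+r$ and using $\sum_{j\le m}1/j\le\log(2m+1)$ gives **7**. ∎

**Limits of the Extension.** *Theorem 1* differs from **3** by a constant factor and, in the trace norm, by a logarithm. Neither difference can be removed.

**Theorem 2.** *(i) For every $k\ge1$ there is a regular symmetric $G$ such that each $I$ with $|I|\le k$ has*

$$\|G-\widetilde G\|_F\ge\sigma_1(G-\widetilde G)\ge(2k+1)\,\tau_k .$$

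*(ii) For every integer $t\ge1$ and all sufficiently large $k$, there is a regular symmetric $G$ of order $2tk$ such that each $I$ with $|I|\le tk$ has*

$$\|G-\widetilde G\|_*\ge\frac{\log k}{30\,t}\,\tau_k .$$

*Proof:* For (i), take $n=k+1$ and $G=(2k+1)\,\mathrm{Id}-2\cdot\mathbf 1\mathbf 1^T$. A principal submatrix of order $m$ has eigenvalues $2k+1$, repeated $m-1$ times, and $2k+1-2m\neq0$. So $G$ is regular and $\tau_k=1$. If $|I|=k$, then $S_I=\det G/\det G_I=-(2k+1)$. If $|I|<k$, choose distinct $x,x'\notin I$ and let $z=e_x-e_{x'}$. The vector $Gz=(2k+1)z$ vanishes on $I$. Hence $\widetilde Gz=0$, and $2k+1$ is an eigenvalue of $G-\widetilde G$.

For (ii), let $n=2tk$ and $W=(\Gamma+\Gamma^T)/\sqrt2$, where $\Gamma$ is $n\times n$ with independent standard normal entries. Put $G=W^{-1}$, which is almost surely regular. By Wigner's theorem, the eigenvalue distribution of $W/\sqrt n$ converges in probability to the semicircle law on $[-2,2]$, whose density is at most $1/\pi$. So with probability tending to one, at most $k$ eigenvalues of $W$ have modulus below $\sqrt n/(2t)$. On this event $\tau_k(G)\le2t\sqrt n$.

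If $|I|\le tk$, then $J=\bar I$ has size $m\ge n/2$, and $S_I=(W_J)^{-1}$. Let $\theta=n^{-1/5}$ and $f(\xi)=1/\max(|\xi|,\theta)$, so that

$$\|S_I\|_*\ge m^{-1/2}X_J,\qquad X_J:=\operatorname{tr}f(W_J/\sqrt m).$$

The semicircle density exceeds $1/4$ on $[-1,1]$, so the integral of $f$ against it is at least $(\log n)/10$. By a theorem of Bai (12), the expected eigenvalue distribution function of $W_J/\sqrt m$ is uniformly within $O(m^{-1/4})$ of the semicircle distribution function. Since $f$ has total variation $2/\theta$, it follows that $\mathbb EX_J\ge m\big((\log n)/10-1\big)$ for large $n$.

The function $f$ is $\theta^{-2}$-Lipschitz. By the Hoffman–Wielandt inequality, $X_J$ is then a $\sqrt2\,\theta^{-2}$-Lipschitz function of $\Gamma$. Gaussian concentration, applied as in ref. 13, gives

$$\mathbb P(X_J<\mathbb EX_J-n)\le\exp(-n^2\theta^4/4)=\exp(-n^{6/5}/4).$$

There are at most $2^n$ sets $J$. With probability tending to one, every $I$ with $|I|\le tk$ therefore satisfies

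$$\|S_I\|_*\ge\sqrt{n/2}\,\Big(\frac{\log n}{10}-3\Big)\ge\frac{\sqrt n\,\log n}{15}.$$

Comparison with $\tau_k\le2t\sqrt n$ completes the proof. ∎

Taken together, the two theorems show that the worst-case ratio of Frobenius error to $\tau_k$, with at most $k$ landmarks, has order $k$. With at most $tk$ landmarks, for a fixed integer $t\ge2$, the worst-case ratio of trace-norm error to $\tau_k$ has order $\log k$. For positive-semidefinite kernels the latter ratio is at most 2.

**Remarks and Discussion.** We first compare *Theorem 1* with what is known for positive-semidefinite kernels. Bound **3** has been derandomized (4, 14), refined under assumptions on spectral decay (15), and approached by the much cheaper randomly pivoted Cholesky algorithm (16, 17). As statements about Eq. **1**, all of these results require positivity. On that class, **3** keeps its better constant, and our contribution is to extend it to all symmetric matrices. Our single-pivot rule does recover the sharp factor when $G$ is positive definite. Then $y>0$ and $0\preceq E'\preceq\Pi E\Pi^T$, so the choice $p=k$ gives $\tau_{k-1}(S_{\{x\}})\le(1+1/k)\tau_k$, and these factors multiply to $k+1$.

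For indefinite kernels, Eq. **1** is used in refs. 7 and 8, and ref. 18 gives estimates that depend on the geometry of the landmarks and the conditioning of their block. Other work changes the formula: ref. 9 shifts the matrix to be inverted, and ref. 10 truncates it and proves trace-norm bounds for a variant based on Gaussian sketches. If rows and columns may be chosen separately, Zamarashkin and Osinsky (19) obtain Frobenius error at most $(k+1)(\sum_{l>k}\sigma_l^2)^{1/2}$ for any matrix, and ref. 20 makes this constructive. That approximant need not be symmetric, and merging its two index sets gives no guarantee, because of the loss of monotonicity noted earlier. We know of no previous bound of the form **5** for the unmodified Nyström extension of an arbitrary symmetric matrix.

Several ingredients of the proof have precedents. The choice of $x$ and the projection $\Pi$ in *Lemma 4* follow Osinsky's column selection rule (21) and its development in ref. 22. What we add is the rank-one correction in $E'$, which handles pivots of any sign and size. The factorial weights in *Lemma 2* count pivot sequences, as in refs. 16 and 17. Block pivots for indefinite matrices go back to Bunch and Parlett (23), and ref. 24 uses maximal principal minors to obtain entrywise bounds.

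The proof of *Theorem 1* applies to complex Hermitian matrices once transposes are replaced by adjoints. Some such hypothesis is necessary: the rank-one matrix $e_1e_2^T$ has no nonempty nonsingular principal submatrix.

## Numerical Implementation

The only step of the proof that involves an exponential search is the choice of $T$ in **10**. It can be made by the method of conditional expectations, as in ref. 14, which tolerates signed denominators. Fix $I$ and $j$. For $K\subset\bar I$ with $|K|\le j$, let

$$R(K)=\sum_{T\supset K}w(I\cup T),\qquad D(K)=\sum_{T\supset K}\det G_{I\cup T},$$

where $T$ ranges over subsets of $\bar I$ of size $j$. When $|K|<j$, summing either function over the one-element extensions of $K$ multiplies its value by $j-|K|$. By the triangle inequality, if $D(K)\neq0$, then some extension has $D\neq0$ and a ratio $R/|D|$ no larger than that of $K$. Starting from $K=\emptyset$ and using **9**, we reach a set $T$ satisfying **10** after $j$ steps.

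Both functions can be read from characteristic polynomials. Put $L=I\cup K$, and let $S_L^H$ be the Schur complement of $H_L$ in $H$. Then $D(K)=c_{j-|K|}(S_L)\det G_L$, and

$$R(K)=\det H_L\sum_{m\ge\max(r+1,\,|I|+j)}\binom{m-|L|}{j-|K|}\frac{(m-|I|-j)!}{\Delta^{\,m-|I|-j}}\;c_{m-|L|}(S_L^H).$$

The complete procedure is as follows.

```
Input:  regular symmetric G of order n; integers 0 ≤ k ≤ r < n
Output: multi-index of size at most r satisfying Theorem 1

  // Single pivots; recompute N, s, γ, v, p from Eq. 11 at each pass
  I0 ⇐ ∅
  while v > 1 and σ_p > 16vγ do
    if σ_{k+1} > 2γ then
      k ⇐ k + 1
    else
      x ⇐ an index with P_xx > 0 minimizing F_xx / P_xx
      I0 ⇐ I0 ∪ {x};  G ⇐ S_{x};  k ⇐ k − 1;  r ⇐ r − 1
    end if
  end while

  // Block pivots, chosen by signed minors
  Δ ⇐ 24Nγ;  H ⇐ |G|;  I ⇐ ∅
  while κ(S_I) > Δ do
    j ⇐ a maximizer of j! |c_j(S_I)| / Δ^j;  K ⇐ ∅
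    repeat j times: add to K an index minimizing R/|D|, with D ≠ 0
    I ⇐ I ∪ K
  end while
  return I0 ∪ I
```

At most $r$ indices are added. Each requires examining at most $n$ candidates, at a cost of $\mathcal O(n^3)$ apiece. In exact real arithmetic, the algorithm thus uses $\mathcal O((r+1)n^4)$ operations and at most $r+1$ spectral decompositions.

If $G$ is not regular, one runs the algorithm on $G+\eta\,\mathrm{Id}$ and reduces the output $I$ to $I'$ as in the proof of *Theorem 1*. Every sufficiently small $\eta>0$ works, since for such $\eta$ the output is one of the multi-indices that recur as $\eta\to0$. The operation count does not depend on $\eta$. We make no claim about floating-point stability, and the procedure costs more than a full spectral decomposition.

## Summary

We have shown that the Nyström bounds of Belabbas and Wolfe and of Guruswami and Sinop hold in the Frobenius norm, up to an absolute constant, for every symmetric matrix. The proof replaces the trace by the coefficients of the characteristic polynomial, and it yields a deterministic selection algorithm. The order of the bound is optimal for $k$ landmarks, and the logarithm that appears in the trace norm is necessary under proportional oversampling. Three questions remain open: the best constant in **5**, which lies between 2 and 100; the best dependence on $r$ in the Frobenius norm when $r>k$; and whether comparable landmarks can be found at a cost suited to very large datasets.

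1. Williams CKI, Seeger M (2001) Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems* 13.
2. Belabbas M-A, Wolfe PJ (2009) Spectral methods in machine learning and new strategies for very large datasets. *Proc Natl Acad Sci USA* 106:369–374.
3. Deshpande A, Rademacher L, Vempala S, Wang G (2006) Matrix approximation and projective clustering via volume sampling. *Theory Comput* 2:225–247.
4. Guruswami V, Sinop AK (2012) Optimal column-based low-rank matrix reconstruction. *Proceedings of the 23rd Annual ACM-SIAM Symposium on Discrete Algorithms*, pp 1207–1214.
5. Epperly ENW, Kressner D, Nakatsukasa Y (2026) Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.
6. Tenenbaum JB, de Silva V, Langford JC (2000) A global geometric framework for nonlinear dimensionality reduction. *Science* 290:2319–2323.
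7. Gisbrecht A, Schleif F-M (2015) Metric and non-metric proximity transformations at linear costs. *Neurocomputing* 167:643–657.
8. Oglic D, Gärtner T (2019) Scalable learning in reproducing kernel Kreĭn spaces. *Proceedings of the 36th International Conference on Machine Learning*.
9. Ray A, Monath N, McCallum A, Musco C (2022) Sublinear time approximation of text similarity matrices. *Proceedings of the 36th AAAI Conference on Artificial Intelligence*.
10. Nakatsukasa Y, Park T (2023) Randomized low-rank approximation for symmetric indefinite matrices. *SIAM J Matrix Anal Appl* 44:1370–1392.
11. Crabtree DE, Haynsworth EV (1969) An identity for the Schur complement of a matrix. *Proc Am Math Soc* 22:364–366.
12. Bai ZD (1993) Convergence rate of expected spectral distributions of large random matrices. Part I. Wigner matrices. *Ann Probab* 21:625–648.
13. Guionnet A, Zeitouni O (2000) Concentration of the spectral measure for large matrices. *Electron Commun Probab* 5:119–136.
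14. Deshpande A, Rademacher L (2010) Efficient volume sampling for row/column subset selection. *Proceedings of the 51st Annual IEEE Symposium on Foundations of Computer Science*, pp 329–338.
15. Dereziński M, Khanna R, Mahoney MW (2020) Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. arXiv:2002.09073.
16. Epperly ENW (2026) A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633.
17. Divan R, Gilles MA (2026) Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287.
18. Cai D, Nagy J, Xi Y (2022) Fast deterministic approximation of symmetric indefinite kernel matrices with high dimensional datasets. *SIAM J Matrix Anal Appl* 43:1003–1028.
19. Zamarashkin NL, Osinsky AI (2018) On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm. *Dokl Math* 97:164–166.
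20. Cortinovis A, Kressner D (2020) Low-rank approximation in the Frobenius norm by column and row subset selection. *SIAM J Matrix Anal Appl* 41:1651–1673.
21. Osinsky A (2023) Close to optimal column approximations with a single SVD. arXiv:2308.09068.
22. Cortinovis A, Kressner D (2024) Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv:2412.13992.
23. Bunch JR, Parlett BN (1971) Direct methods for solving symmetric indefinite systems of linear equations. *SIAM J Numer Anal* 8:639–655.
24. Mehrmann V, Poloni F (2012) Doubling algorithms with permuted Lagrangian graph bases. *SIAM J Matrix Anal Appl* 33:780–805.
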